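# HOW LONG A PERIOD DOES A BLOCK DIAGONAL QUASI-NEWTON ITERATION NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local convergence theory of Dennis and Walker compares a structured quasi-Newton iteration with a stationary one, which is assumed to converge. This paper determines how far that assumption can be weakened for block diagonal structure by allowing the comparison iteration to be periodic. For every nonsingular real matrix $A$ and every partition of its $n$ unknowns into $q$ blocks, there are nonsingular real block diagonal matrices $K_1,\dots,K_q$, depending on $A$, for which $(I-K_qA)\cdots(I-K_1A)$ is nilpotent. When all blocks have order one, the product can be made zero. The period $q$ is optimal for blocks of any common order, since for some $A$ no shorter period even gives convergence. As a consequence, a suitable periodic relaxation removes the contraction hypothesis from the bounded deterioration theorem whenever the Jacobian at the root is nonsingular.

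## 1. Introduction.

We consider iterations

$$x_{k+1}=x_k-B_k^{-1}F(x_k)=x_k-K_kF(x_k) \tag{1.1}$$

for finding a zero $x_*$ of a differentiable map $F:\Omega\to\mathbb R^n$, where $\Omega\subset\mathbb R^n$ is open and convex. We suppose that $A=F'(x_*)$ is nonsingular and that

$$|F'(x)-A|\le\gamma|x-x_*|^p,\qquad x\in\Omega, \tag{1.2}$$

for some $p\in(0,1]$. Here $|\cdot|$ is the Euclidean norm or its operator norm, and $\rho$ will denote the spectral radius.

Dennis and Walker [7] proved that (1.1) converges locally if $\{B_k\}$ is of bounded deterioration with respect to a matrix $B_*$ satisfying $\rho(I-B_*^{-1}A)<1$. The rate they obtain is nearly that of the stationary iteration $B_k\equiv B_*$. Their motivating example has diagonal $B_k$, and they remark that convergence is then not to be expected unless some stationary diagonal iteration converges.

We ask how much of this limitation is due to the structure and how much to stationarity. Partition the coordinates into $q$ nonempty blocks, and let $\mathcal D$ be the corresponding space of real block diagonal matrices. A *schedule of period $m$* is a list of nonsingular matrices $K_1,\dots,K_m\in\mathcal D$, to be used cyclically. Its *period matrix* is

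$$P=M(K_m)\cdots M(K_1),\qquad M(K)=I-KA.$$

We prove that every nonsingular $A$ has a schedule of period $q$ with $\rho(P)=0$. On the other hand, for blocks of any common order there is an $A$ for which every shorter schedule has $\rho(P)\ge1$. For such partitions, therefore, the best rate that can be guaranteed jumps at $m=q$ from no convergence to superlinear convergence, however large the blocks are.

The closest earlier results concern $m=1$. Fisher and Fuller [8] (see also Ballantine [3]) showed that if a real $A$ has a nested sequence of nonzero principal minors of orders $1,\dots,n$, then $DA$ has positive eigenvalues for some real diagonal $D$. Further sufficient conditions appear in [14]. Friedland [9] showed that a *complex* diagonal $D$ can give $DA$ any spectrum if all principal minors are nonzero. Richardson's iteration gives $P=0$ with period $n$, again with complex parameters in general. Peng and Yin [13] optimize cyclic step sizes for a class of two-block least squares problems.

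In control theory, Anderson and Moore [2] showed that time-varying decentralized feedback can succeed where constant feedback fails. Periodic memoryless feedback for centralized systems is studied in [1] and [12]. We know of no earlier result giving a real block diagonal schedule for every nonsingular $A$ with a period independent of $n$, or giving the optimal period. Two techniques from this literature are used, and credited, in section 3.

Section 2 constructs schedules with $P=0$, in particular in the diagonal case. Section 3 proves the general existence theorem. Section 4 contains the lower bounds, and shows that period two suffices for almost every $A$ while period one can be arbitrarily slow on open sets. Section 5 applies the results to bounded deterioration and the Jacobi-secant method. Our schedules depend on $A$ and may have very large entries. They establish the limits of the convergence theory, and we do not propose them as practical solvers.

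## 2. Finite termination.

Write $\mathbb R^n=V_1\oplus\cdots\oplus V_q$ for the partition, $n_i=\dim V_i$, and $V_S=\bigoplus_{i\in S}V_i$. The blocks of a vector $v$, of $K\in\mathcal D$ and of $A$ are denoted by $v^i$, $K^i$ and $A_{ij}$. The *graph* of $A$ has vertices $1,\dots,q$ and an arc $j\to i$ whenever $i\ne j$ and $A_{ij}\ne0$. For nonsingular block diagonal $L$ and $R$ we have

$$I-(RKL)A=R\,[I-K(LAR)]\,R^{-1}. \tag{2.1}$$

In this section all blocks have the same order $b$, and for the moment $A$ may be complex. Split an $n\times n$ matrix $Z$ into $n\times b$ block columns $Z_1,\dots,Z_q$. Starting from $P_0=I$, define for $k=1,\dots,q$

$$Y_k=P_{k-1}Z_k,\qquad K_k^i=Y_k^i\,[(AY_k)^i]^{-1},\qquad P_k=M(K_k)P_{k-1}. \tag{2.2}$$

Call $Z$ *admissible* for $A$ if $Z$ and all the $b\times b$ blocks $Y_k^i$ and $(AY_k)^i$ are nonsingular.

**Lemma 2.1.** *If a real matrix $A$ has a complex admissible $Z$, then it has a real schedule of period $q$ with $P=0$.*

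*Proof:* Admissibility is the nonvanishing of a finite list of rational functions of $Z$, each defined wherever its predecessors are nonzero. The admissible matrices therefore form a nonempty Zariski open subset of $\mathbb C^{n\times n}$, and such a set contains a real matrix. For that matrix the $K_k$ are real and nonsingular. Since $K_kAY_k=Y_k$, we have $P_kZ_k=0$ for each $k$. Hence $P_qZ=0$, and $P_q=0$. ∎

We shall obtain a complex admissible matrix from a preconditioned Richardson iteration. Two ingredients of the next proof have known counterparts. Choi, Huang, Li and Sze [5] show that diagonal scaling can make the eigenvalues of a nonsingular matrix distinct, and the nonvanishing of the adjugate entries goes back to Hartfiel and Loewy [10].

**Lemma 2.2.** *If $b=1$ and $A$ is a nonsingular complex matrix with a strongly connected graph, then $A$ has an admissible $Z$.*

*Proof:* Let $X=\operatorname{diag}(\xi_1,\dots,\xi_n)$ be indeterminate, and put $\psi(X)=\det(X-A)$ and $E=(X-A)^{-1}$.

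No entry of $E$ vanishes identically. To see this, expand $E=\sum_{k\ge0}(X^{-1}A)^kX^{-1}$. A shortest path from $j$ to $i$ contributes to $E_{ij}$ a nonzero multiple of the product of the $\xi_l^{-1}$ over its vertices. No other walk contributes this monomial, because the vertices of a shortest path must occur in order of their distance from $j$.

It follows that $\psi$ is irreducible. Indeed, $\psi$ has degree one in each variable, so the two factors in a nontrivial factorization would involve disjoint sets of variables. Taking $\xi_i$ from one set and $\xi_j$ from the other would give

$$0=\partial_i(\partial_j\psi/\psi)=-E_{ji}E_{ij},$$

which is false.

The entries of $\operatorname{adj}(X-A)$ are nonzero and have degree less than $n$, so $\psi$ divides none of them. Nor does $\psi$ divide $\psi_1=\sum\xi_i\partial_i\psi$, which has degree $n$ and vanishes at $X=0$, whereas $\psi(0)\ne0$. Consider the set on which $\psi$ vanishes together with at least one of these polynomials. It omits the origin and has dimension at most $n-2$. The lines through the origin that meet it lie in a variety of dimension at most $n-1$. We may therefore fix a nonsingular $X$ such that the line $\{\lambda X\}$ misses it.

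The polynomial $\lambda\mapsto\psi(\lambda X)$ has $n$ nonzero roots $\lambda_k$. They are simple, since $\lambda\frac{d}{d\lambda}\psi(\lambda X)=\psi_1(\lambda X)$. Let $Z_k$ be a column of $\operatorname{adj}(\lambda_kX-A)$. Then $Z_k$ has no zero entry and $X^{-1}AZ_k=\lambda_kZ_k$, so $Z$ is nonsingular. Induction in (2.2) gives

$$Y_k=\prod_{l<k}(1-\lambda_k/\lambda_l)\,Z_k,\qquad K_k=\lambda_k^{-1}X^{-1}.$$

Neither $Y_k$ nor $AY_k=\lambda_kXY_k$ has a zero entry, and so $Z$ is admissible. ∎

**Theorem 2.3.** *A nonsingular real matrix $A$ has a schedule of period $q$ with $P=0$ in each of the following cases.*

(a) *All blocks have order one, so that $q=n$.*

(b) *There are $q\ge2$ blocks of a common order $b$, the blocks $A_{i,i-1}$ (indices modulo $q$) are nonsingular, and all other off-diagonal blocks are zero.*

*Proof:* (a) If the graph is strongly connected, apply the two lemmas. Otherwise, permute the coordinates so that

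$$A=\begin{pmatrix}A'&*\\0&A''\end{pmatrix}.$$

By induction on $n$, both $A'$ and $A''$ have schedules with zero period matrix and periods equal to their orders. Extend the matrices of these schedules by ones on the remaining diagonal positions. Using first the schedule for $A''$ and then that for $A'$ gives

$$P=\begin{pmatrix}0&*\\0&*\end{pmatrix}\begin{pmatrix}*&*\\0&0\end{pmatrix}=0.$$

(b) The periodic Schur theorem [4] states that for any complex $b\times b$ matrices $C_1,\dots,C_q$ there are unitary matrices $R_1,\dots,R_q=R_0$ making every $R_{i-1}^{-1}C_iR_i$ upper triangular. Apply it to $C_i=A_{i,i-1}^{-1}A_{ii}$, and set

$$R=\operatorname{diag}(R_i),\qquad L=\operatorname{diag}\big((A_{i,i-1}R_{i-1})^{-1}\big).$$

Every block of $\tilde A=LAR$ is upper triangular, and $\tilde A_{i,i-1}=I$.

For $s=1,\dots,b$, the $(s,s)$ entries of these blocks form a $q\times q$ matrix $A^{(s)}$ with a strongly connected graph. It is nonsingular because $\det\tilde A=\prod_s\det A^{(s)}$. Lemma 2.2 provides an admissible $Z^{(s)}$ for it. Let $\tilde Z$ be the matrix whose $(i,k)$ block is $\operatorname{diag}_s(Z^{(s)}_{ik})$.

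Taking the $(s,s)$ entry commutes with sums, products and inverses of upper triangular matrices. Thus the recursion (2.2) for $(\tilde A,\tilde Z)$ produces upper triangular blocks whose $(s,s)$ entries follow the recursion for $(A^{(s)},Z^{(s)})$. Hence $\tilde Z$ is admissible for $\tilde A$. By (2.1), $R\tilde Z$ is admissible for $A$, and Lemma 2.1 applies. ∎

## 3. Nilpotent period matrices.

To handle unequal blocks and couplings of arbitrary rank, we add a large rank-one term to one matrix of the schedule. The following lemma is a form of the dependent compensator technique of Wang [15] and Leventides and Karcanias [11].

**Lemma 3.1.** *Let $T_\theta\in\mathbb R^{n\times n}$ and $a_\theta,c_\theta\in\mathbb R^n$ depend polynomially on a real parameter vector $\theta$. Regard*

$$N_\theta(\mu)=c_\theta^T\operatorname{adj}(\mu I-T_\theta)\,a_\theta$$

*as an element of the space of real polynomials of degree less than $n$. Suppose that $N_{\theta_0}=0$ and that $\theta\mapsto N_\theta$ has a surjective derivative at $\theta_0$. Let $\pi$ be any monic real polynomial of degree $n$. Then for all large $t$ there is a $\theta=\theta(t)$, tending to $\theta_0$ as $t\to\infty$, for which $T_\theta-t\,a_\theta c_\theta^T$ has characteristic polynomial $\pi$.*

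*Proof:* The characteristic polynomial is $\chi_\theta+tN_\theta$, where $\chi_\theta$ is that of $T_\theta$. Apply the implicit function theorem to $N_\theta+\tau(\chi_\theta-\pi)=0$ at $(\theta,\tau)=(\theta_0,0)$, and put $\tau=1/t$. ∎

The next proof first builds a schedule which spreads one vector to every block and then annihilates it. It then makes the period matrix observable from a single block. The idea of achieving observability from one channel by local feedback is due to Corfmat and Morse [6]. We argue directly, since our period matrix has a forced zero eigenvalue at that stage.

**Theorem 3.2.** *Let $A$ be real and nonsingular, with a strongly connected graph on $q\ge2$ vertices. Suppose that $n_1\ge2$ and that every vertex can be reached from vertex 1 by a path of at most $h$ arcs. Then for each $m\ge h+2$, every monic real polynomial of degree $n$ is the characteristic polynomial of the period matrix of some schedule of period $m$.*

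*Proof:* **Step 1: the choice of $K_2,\dots,K_m$.** Let $\delta_j$ be the distance from 1 to $j$, and let

$$\ell_j=\min\{\delta_l:A_{jl}\ne0\},$$

where $l=j$ is allowed. Then $\ell_j\le h$ for all $j$, and $\ell_j=\delta_j-1$ for $j\ne1$. Choose nonzero vectors $v_j\in V_j$ such that

$$w_j=\sum_{\delta_l=\ell_j}A_{jl}v_l\ne0\quad\text{for every }j,$$

and such that $e=v_1$ satisfies

$$A^{-1}V_S\not\subset V_S+\mathbb Re\quad\text{for every nonempty }S\subset\{2,\dots,q\}. \tag{3.1}$$

Such vectors exist. Each condition $w_j\ne0$ excludes a proper subspace of the possible choices. For each $S$ in (3.1), strong connectivity gives $A^{-1}V_S\ne V_S$, so some vector in $A^{-1}V_S$ has a nonzero component $v'$ outside $V_S$. It is enough to have $e\notin\mathbb Rv'$, and this also excludes only a proper subspace, because $n_1\ge2$.

For small $\epsilon>0$ and $0\le k\le m-2$ put

$$y_k=\sum_{\delta_j\le k}\epsilon^{\delta_j}v_j.$$

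Then $y_0=e$, and $(Ay_k)^j=\epsilon^{\ell_j}(w_j+O(\epsilon))$ whenever $k\ge\ell_j$. For $1\le k\le m-2$ there is thus a $K_{k+1}\in\mathcal D$ of norm $O(\epsilon)$ with $M(K_{k+1})y_{k-1}=y_k$. Its $j$th block takes $(Ay_{k-1})^j$ to $-\epsilon^kv_j$ if $\delta_j=k$, and is zero otherwise.

Fix $\epsilon$ so small that $H=M(K_{m-1})\cdots M(K_2)$ is nonsingular and $y=He=y_{m-2}$ satisfies

$$y^j\ne0\ \text{ and }\ (Ay)^j\ne0\ \text{ for all }j,\qquad |A|\,|y^j|<|(Ay)^j|\ \text{ for }j\ne1. \tag{3.2}$$

For any $y$ satisfying (3.2), choose $D_y\in\mathcal D$ as follows. Its first block is zero, and for $j\neq1$ its $j$th block is a multiple of an orthogonal matrix taking $(Ay)^j$ to $y^j$. Then $|D_yA|<1$, so $M(D_y)$ is nonsingular, and $M(D_y)y$ is the component of $y$ in $V_1$. For $y=y_{m-2}$ this component is $e$. Hence $\hat D=D_{y_{m-2}}$ satisfies

$$\big(A\,M(\hat D)^{-1}e\big)^1\ne0. \tag{3.3}$$

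Now perturb $K_2,\dots,K_{m-1}$ within $\mathcal D$ so that they become nonsingular, while $H$ remains nonsingular and the new vector $y=He$ still satisfies (3.2). The matrix $\hat D$ is kept as it was.

Set $K_m=D_y+J$, where $J$ is supported in the first diagonal block and takes $(Ay)^1$ to $y^1$. Then $M(K_m)y=0$. If $J$ has rank one, then $M(K_m)$ has rank at least $n-1$, and this remains true for nearby $J$. Nonsingular blocks are dense among those taking $(Ay)^1$ to $y^1$. So we can choose $J$ such that $K_m$ is nonsingular and $M(K_m)$ has rank exactly $n-1$.

The matrix $G=M(K_m)H$ has kernel $\mathbb Re$. Therefore $\operatorname{adj}G=eu^T$, where $u\ne0$ and $u^TM(K_m)=0$. Put $z^T=u^TA^{-1}=u^TK_m$. Then

$$z^1\ne0, \tag{3.4}$$

since otherwise $u^TJ=0$, and $u$ would be a left null vector of $M(D_y)$.

**Step 2: the choice of $K_1$.** Treat the block diagonal entries of $K$ as indeterminates, and put

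$$T=GM(K),\qquad \chi=\det(\mu I-T),\qquad \Gamma=A\operatorname{adj}(\mu I-T).$$

We claim that no irreducible factor of $\chi$ in $\mathbb C[\mu,K]$ divides every entry in the first block row of $\Gamma$. Suppose that $\varphi$ is such a factor.

First suppose that $\varphi$ does not involve $K$, so that we may take $\varphi=\mu-\mu_0$. Because $\det G=0$, the part of $\chi$ that is homogeneous of degree $n-1$ in $K$ is

$$\mu\operatorname{tr}\operatorname{adj}(GKA)=\mu\,(\det A)\,z^T\operatorname{adj}(K)\,e.$$

By (3.4), $z^T\operatorname{adj}(K)e$ is not identically zero, and so $\mu_0=0$. But at $\mu=0$ we have

$$\Gamma=\pm A\operatorname{adj}(M(K))\,eu^T,$$

whose first block row is nonzero at $K=\hat D$ by (3.3). This is a contradiction.

Now suppose that $\varphi$ involves the block $K^l$. Consider the matrix of rational functions

$$W=A(\mu I-T)^{-1}G=\Gamma G/\chi.$$

For $\alpha,\beta\in V_l$, replacing $K$ by $K+t\alpha\beta^T$ adds $t(G\alpha)(\beta^TA)$ to $\mu I-T$. This leaves $\operatorname{adj}(\mu I-T)G\alpha$ unchanged. The entries of $(\Gamma G\alpha)^1$, which do not involve $t$, are therefore divisible by $\varphi(\mu,K+t\alpha\beta^T)$. For every $\alpha$ outside a proper subspace of $V_l$, we can choose $\beta$ so that this last polynomial does involve $t$. Hence $(\Gamma G\alpha)^1=0$ for these $\alpha$, and by linearity $W_{1l}=0$.

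The derivatives of $\chi$ and $W$ with respect to $K$ in a direction $\Delta\in\mathcal D$ are

$$\chi\operatorname{tr}(\Delta W)\qquad\text{and}\qquad -W\Delta W.$$

Since $\chi$ involves $K^l$, the first formula gives $W_{ll}\ne0$. Thus the set $S=\{j:W_{jl}\ne0\}$ is nonempty and omits 1.

Let $i\notin S$ and $j\in S$. Differentiating the identity $W_{il}=0$ with respect to $K^j$ gives $W_{ij}\Delta^jW_{jl}=0$ for every $\Delta^j$, so $W_{ij}=0$. On setting $K=0$ and expanding $W$ in powers of $1/\mu$, we obtain

$$AGV_S\subset V_S,\qquad AG^2V_S\subset V_S.$$

Now $G$ is injective on $V_S$, because its kernel lies in $V_1$. The first inclusion therefore gives $GV_S=A^{-1}V_S$. The second then gives $G(A^{-1}V_S)\subset GV_S$, that is, $A^{-1}V_S\subset V_S+\mathbb Re$. This contradicts (3.1), and the claim is proved.

By the claim, for each irreducible factor $\varphi$ of $\chi$ the bilinear map $(f,g)\mapsto f^T\Gamma g \bmod\varphi$ is nonzero on $V_1\times\mathbb R^n$. So there are real $f\in V_1$ and $g$ for which $\nu=f^T\Gamma g$ is relatively prime to $\chi$. The resultant of $\chi$ and $\nu$ with respect to $\mu$ is a nonzero polynomial in $K$. Choose a real nonsingular $K_1\in\mathcal D$ at which it does not vanish, and from now on put $T=GM(K_1)$ and $c^T=f^TA$.

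If $Tw=\mu_0w$ and $c^Tw=0$ for some complex $w\ne0$, then $\mu_0$ is a root both of $\chi$ and of $\det(\mu I-T+gc^T)=\chi+\nu$. Our choice of $K_1$ excludes this. The $T$-invariant subspace on which every $c^TT^k$ vanishes thus contains no eigenvector, and hence

$$c^TT^kv=0\ \text{ for all }k\ge0\quad\Longrightarrow\quad v=0. \tag{3.5}$$

**Step 3: the large rank-one term.** For $\theta\in\mathcal D$ put

$$T_\theta=M(\theta)HM(K_1),\qquad a_\theta=M(\theta)y,\qquad c_\theta=c,$$

and let $\theta_0=K_m$. The period matrix of the list

$$K_1+tef^T,\ K_2,\ \dots,\ K_{m-1},\ \theta \tag{3.6}$$

is $T_\theta-t\,a_\theta c^T$. Since $a_{\theta_0}=0$, we have $N_{\theta_0}=0$, and the derivative of $N_\theta$ at $\theta_0$ is

$$\Delta\longmapsto-c^T\operatorname{adj}(\mu I-T)\,\Delta Ay.$$

By (3.2), $\Delta Ay$ ranges over all of $\mathbb R^n$. By (3.5), the map $v\mapsto c^T\operatorname{adj}(\mu I-T)v$ is injective, and hence maps onto the polynomials of degree less than $n$. Lemma 3.1 therefore applies. For large $t$ every matrix in (3.6) is nonsingular, because $\theta(t)\to K_m$ and $K_1+tef^T$ is singular for at most one $t$. ∎

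Theorem 3.2 gives period $q$ only when some block of order at least two has $h\le q-2$. The matrices it leaves out can all be either decomposed or handled by Theorem 2.3, and this yields the main result.

**Theorem 3.3.** *For every nonsingular real matrix $A$, every partition into $q$ blocks and every $m\ge q$, there is a schedule of period $m$ whose period matrix is nilpotent.*

*Proof:* We use induction on $n$. If $q=1$, take every $K_k=A^{-1}$. Let $q\ge2$.

Suppose first that the graph is not strongly connected, or that some nonzero $v\in V_i$ has $Av\in V_i$. In the former case, a nonempty proper set of coordinates spans an invariant subspace of $A$. In the latter case, let $u$ be a coordinate vector in $V_i$, and choose nonsingular $L,R\in\mathcal D$ with $Ru=v$ and $LAv=u$. Then $u$ spans an invariant subspace of $LAR$, and by (2.1) we may replace $A$ by $LAR$.

In both cases a permutation of the coordinates makes the matrix block triangular, with two smaller nonsingular diagonal parts. Each part inherits a partition into at most $q$ nonempty blocks, and so has a schedule of period $m$ with nilpotent period matrix. The termwise direct sums of these two schedules belong to $\mathcal D$. The resulting period matrix is block triangular with nilpotent diagonal parts, and is therefore nilpotent.

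We may now assume that the graph is strongly connected and that no such $v$ exists. If all $n_i=1$, use Theorem 2.3(a) and append $m-q$ identity matrices to the schedule. If some vertex $i$ with $n_i\ge2$ reaches every vertex within $q-2$ arcs, use Theorem 3.2 with the polynomial $\mu^n$.

In the remaining case there is a vertex $i$ with $n_i\ge2$, and every such vertex has some vertex at distance $q-1$ from it. The distances from $i$ must then be $0,1,\dots,q-1$, each occurring once. So exactly one arc $i\to i'$ leaves $i$. The block $A_{i'i}$ is injective, since a vector $v$ in its kernel would have $Av\in V_i$. Hence $n_{i'}\ge n_i\ge2$, and the same reasoning applies to $i'$.

By strong connectivity, the graph is a single cycle through all the vertices. The orders of the blocks do not decrease along this cycle, so they are equal, and the blocks $A_{i'i}$ are nonsingular. After renumbering the blocks, use Theorem 2.3(b) and again append identity matrices. ∎

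## 4. Length of the period.

Part (a) of the next theorem shows that the period in Theorem 3.3 cannot be reduced. Part (b) shows that a long period may be needed for a good rate even when a convergent stationary iteration of the kind assumed in [7] exists.

**Theorem 4.1.**

(a) *Let there be $q\ge2$ blocks of a common order. Let $A_{i+1,i}=I$, with indices modulo $q$, and let all other blocks be zero. Then every schedule of period $m<q$ has $\rho(P)\ge1$.*

(b) *Let $n\ge3$, let all blocks have order one, and let $A$ be the matrix in (a) plus $\operatorname{diag}(0,1,\dots,1)$. Then some schedule of period one has $\rho(P)<1$, but every schedule of period $m<n/2$ satisfies*

$$\rho(P)^{1/m}\ge n^{-2/n}\ge1-\frac{2\ln n}{n}.$$

*Proof:* (a) A product of $j$ matrices of the form $KA$ maps $V_i$ into $V_{i+j}$, and so has trace zero when $0<j<q$. Expanding $P$ gives $\operatorname{tr}P=n$. Hence $\rho(P)\ge1$.

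(b) The proper trailing principal minors of $A$ equal 1, and $\det A=\pm1$. By the Fisher–Fuller theorem stated in section 1, $DA$ has positive eigenvalues for some real diagonal $D$. A small positive multiple of $D$ is a convergent schedule of period one.

Given $m<n/2$, let $j$ be the largest even integer with $jm<n$. Then $j\ge2$ and $2jm\ge(j+2)m\ge n$. A diagonal entry of $P^j$ is a sum over closed walks of $jm$ steps, each step staying in place or advancing one position around a cycle of length $n$. Since $jm<n$, only the constant walk contributes. Thus

$$(P^j)_{ii}=a_i^j,\qquad a_i=\prod_{k=1}^m(1-K_k^iA_{ii}).$$

The $a_i$ are real, $a_1=1$, and $j$ is even. Therefore $n\rho(P)^j\ge\operatorname{tr}P^j\ge1$, which gives $\rho(P)^{1/m}\ge n^{-1/(jm)}\ge n^{-2/n}$. ∎

Matrices that require long periods are exceptional. For almost every matrix, all of the possible improvement in $\rho(P)$ is obtained in passing from period one to period two.

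**Theorem 4.2.** *Let $n\ge2$, and let all blocks have order one.*

(a) *For each $r<1$ there is a nonempty open set of nonsingular real matrices $A$ for which every real diagonal $K$ has $\rho(I-KA)>r$.*

(b) *Every real $A$ outside a proper algebraic subset has a schedule of period two with nilpotent period matrix.*

*Proof:* (a) Choose $\max(r,0)<a<1$ and let

$$A_0=\begin{pmatrix}1&a\\a&1\end{pmatrix}\oplus I.$$

If $\kappa_1,\kappa_2$ are the first two diagonal entries of $K$, the eigenvalues $\lambda_\pm$ of the leading $2\times2$ block of $KA_0$ satisfy

$$(\lambda_+-\lambda_-)^2=(\kappa_1+\kappa_2)^2-4\kappa_1\kappa_2(1-a^2)\ge a^2(\lambda_++\lambda_-)^2.$$

They are therefore real and cannot both lie in $(1-a,1+a)$. So $\rho(I-KA_0)\ge a$ for every real diagonal $K$.

If no neighborhood of $A_0$ had the required property, there would be $A_s\to A_0$ and real diagonal $D_s$ with $\rho(I-D_sA_s)\le r$. The numbers $\operatorname{tr}[(D_sA_s)^2]$ would be bounded. They are quadratic forms in the diagonal of $D_s$, with coefficient matrices $\big((A_s)_{ij}(A_s)_{ji}\big)$ tending to a positive definite matrix. Thus $\{D_s\}$ would be bounded, and a limit point would contradict the estimate for $A_0$.

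(b) Let $u_1,\dots,u_n$ be the coordinate vectors and put $e=u_1$. Let $y=(\eta,1,\dots,1)^T$, with $\eta$ determined by $(Ay)^1=0$. Define diagonal matrices by

$$K_1^j=\frac{(e-y)^j}{(Ae)^j}\quad(j\ge1),\qquad K_2^1=1,\qquad K_2^j=\frac1{(Ay)^j}\quad(j\ge2),$$

and put $T=M(K_2)M(K_1)$ and $c^T=e^TAM(K_1)$. Then $M(K_1)e=y$, $Te=\eta e$ and $c^Te=0$.

Call $A$ *regular* if all these quantities are defined, $K_1$ is nonsingular, and the rows $c^TT^k$, $0\le k<n$, have rank at least $n-1$. Their common kernel is then exactly $\mathbb Re$. Regularity is a Zariski open condition.

To see that regular matrices exist, take $y=(2,1,\dots,1)^T$ and $A=I-Q$, where

$$Qe=y,\qquad Qy=2e,\qquad Q(e+u_j)=j(e+u_j)\quad(3\le j\le n).$$

Here $\eta=2$, $K_1=K_2=I$, $T=Q^2$ and $c^T=e^T(Q-Q^2)$. The $n-1$ vectors $y$ and $e+u_j$ are eigenvectors of $T$ with the distinct eigenvalues $2$ and $j^2$. The functional $c^T$ takes on them the nonzero values $-2$ and $j-j^2$. The rank condition follows from the Vandermonde determinant.

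Let $A$ be regular. Adding $t$ to $K_2^1$ changes the period matrix to $T-tec^T$. We apply Lemma 3.1 with $a_\theta=e$ and the $n$ parameters $\theta=(K_1^1,K_2^2,\dots,K_2^n)$. At the values defined above, $N_\theta=0$, and its first variation is

$$\dot N=\frac{\det(\mu I-T)}{\mu-\eta}\Big[-A_{11}^2\dot K_1^1+c^T(\mu I-T)^{-1}\dot Te\Big].$$

Suppose $\dot N=0$. Letting $\mu\to\infty$ in the bracket gives $\dot K_1^1=0$. Regularity then shows that $\dot Te=-\dot K_2Ay$ belongs to $\mathbb Re$, which forces $\dot K_2=0$. The derivative is thus injective, and hence surjective. Lemma 3.1 with $\pi=\mu^n$ gives the schedule, both of whose matrices are nonsingular for large $t$. ∎

## 5. Relaxed quasi-Newton iterations.

We return to the nonlinear problem, and insert periodic block diagonal relaxation factors in (1.1):

$$x_{k+1}=x_k-\Theta_kB_k^{-1}F(x_k). \tag{5.1}$$

If $B_k\in\mathcal D$, this is still an iteration of the form (1.1) with block diagonal matrices. Fix a matrix norm $\|\cdot\|$, and write

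$$e_k=x_k-x_*,\qquad d_k=\|B_k-B_*\|,\qquad \sigma_k=\max\{|e_k|,|e_{k+1}|\}.$$

We assume that the bounded deterioration inequality of [7],

$$d_{k+1}\le(1+\alpha_1\sigma_k^p)\,d_k+\alpha_2\sigma_k^p, \tag{5.2}$$

holds along the steps (5.1) as long as the iterates lie in $\Omega$. The proof below is the summation argument of [7, Theorem 2.1], carried out in periodically varying norms. Theorem 3.3 takes the place of the contraction hypothesis.

**Theorem 5.1.** *Let $F$ satisfy (1.2) with $A$ nonsingular, and let $B_*\in\mathcal D$ be any nonsingular matrix. There are nonsingular $\Theta_k\in\mathcal D$ with $\Theta_{k+q}=\Theta_k$, depending only on $A$, $B_*$ and the partition, which have the following property.*

*Given $\alpha_1,\alpha_2\ge0$ and $r\in(0,1)$, there are $\epsilon,\delta,C>0$ such that every iteration (5.1) obeying (5.2), with $|e_0|<\epsilon$ and $d_0<\delta$, is well defined and satisfies*

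$$|e_k|\le Cr^{k-j}|e_j|,\qquad 0\le j\le k. \tag{5.3}$$

*If in addition $d_{k+1}\le\alpha_2\sigma_k^p$ for all $k$, as happens when $B_k\equiv B_*$, then*

$$|e_{k+nq+1}|\le C'|e_k|^{1+p}$$

*for a constant $C'$, so that the convergence is R-superlinear.*

*Proof:* Choose $\Theta_k$ so that $\Theta_kB_*^{-1}$ runs cyclically through a schedule of period $q$ from Theorem 3.3, and put $J_k=I-\Theta_kB_*^{-1}A$. A product of $q$ consecutive $J_k$ is a cyclic rearrangement of $P$, and is therefore nilpotent. Every product of $nq$ consecutive $J_k$ is consequently zero. The norms

$$|v|_k=|v|+\sum_{i=1}^{nq-1}(2/r)^i\,|J_{k+i-1}\cdots J_kv|$$

are periodic in $k$, and for some $C$ they satisfy

$$|v|\le|v|_k\le C|v|,\qquad |J_kv|_{k+1}\le\tfrac r2|v|_k.$$

We have $e_{k+1}=J_ke_k+w_k$, where

$$w_k=-\Theta_k\big[(B_k^{-1}-B_*^{-1})Ae_k+B_k^{-1}(F(x_k)-Ae_k)\big].$$

By (1.2) there are $\delta_0,C_0>0$ such that, whenever $d_k\le\delta_0$ and $x_k\in\Omega$, the matrix $B_k$ is nonsingular and

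$$|w_k|\le C_0(d_k+|e_k|^p)\,|e_k|. \tag{5.4}$$

Choose $\delta\le\delta_0/2$, and then $\epsilon$, so small that the closed ball of radius $C\epsilon$ about $x_*$ lies in $\Omega$ and

$$CC_0\big(2\delta+(C\epsilon)^p\big)\le\frac r2,\qquad (2\alpha_1\delta+\alpha_2)\frac{(C\epsilon)^p}{1-r^p}\le\delta.$$

Suppose that $d_j\le2\delta$ and $|e_j|_j\le C\epsilon r^j$ for all $j\le k$, as is true for $k=0$. Then (5.4) gives $|e_{k+1}|_{k+1}\le r|e_k|_k$. Hence $\sigma_j\le C\epsilon r^j$ for $j\le k$, and summing (5.2) gives $d_{k+1}\le d_0+\delta\le2\delta$. This completes the induction and proves (5.3).

For the last assertion, apply the recursion $nq$ times starting from $e_{k+1}$. The homogeneous term vanishes, so $e_{k+nq+1}$ is a sum of $w_{k+1},\dots,w_{k+nq}$ multiplied by uniformly bounded matrices. By (5.3), (5.4) and the additional hypothesis, each of these vectors is $O(|e_k|^{1+p})$. ∎

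As an application, take $q=n$ and consider the Jacobi-secant update of [7, section 4], with $B_*=\operatorname{diag}F'(x_*)$. Each diagonal entry of $B_{k+1}$ is either retained from $B_k$ or replaced by a divided difference. By the mean value theorem, that divided difference equals $\partial_if_i$ at a point of $\Omega$ whose coordinates lie between those of $x_k$ and $x_{k+1}$. Thus (5.2) holds in the operator norm with $\alpha_1=0$, however the step was produced.

It follows that if $F$ satisfies (1.2), and $F'(x_*)$ and its diagonal are nonsingular, then the Jacobi-secant method with suitable diagonal relaxation of period $n$ converges locally. Its R-linear factor is below any prescribed $r>0$ when $(x_0,B_0)$ is close enough to $(x_*,B_*)$. No assumption on the spectral radius of the Jacobi matrix is needed.

Finally, the period in Theorem 5.1 is the least possible for $q\ge2$ blocks of equal order. Take $F(x)=Ax$ with $A$ as in Theorem 4.1(a), and $B_k\equiv B_*$. Then (5.2) holds, but for every block diagonal relaxation of period less than $q$ there are starting points arbitrarily near the root from which (5.1) does not converge to it.

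## REFERENCES

[1] D. Aeyels and J.L. Willems, "Pole assignment for linear time-invariant systems by periodic memoryless output feedback", Automatica 28 (1992), pp. 1159–1168.

[2] B.D.O. Anderson and J.B. Moore, "Time-varying feedback laws for decentralized control", IEEE Trans. Automat. Control 26 (1981), pp. 1133–1139.

[3] C.S. Ballantine, "Stabilization by a diagonal matrix", Proc. Amer. Math. Soc. 25 (1970), pp. 728–734.

[4] A. Bojanczyk, G.H. Golub and P. Van Dooren, "The periodic Schur decomposition: algorithms and applications", Proc. SPIE 1770 (1992), pp. 31–42.

[5] M.-D. Choi, Z. Huang, C.-K. Li and N.-S. Sze, "Every invertible matrix is diagonally equivalent to a matrix with distinct eigenvalues", Linear Algebra Appl. 436 (2012), pp. 3773–3776.

[6] J.P. Corfmat and A.S. Morse, "Decentralized control of linear multivariable systems", Automatica 12 (1976), pp. 479–495.

[7] J.E. Dennis, Jr. and H.F. Walker, "Local convergence theorems for quasi-Newton methods", Cornell Computer Science TR79-383 (1979).

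[8] M.E. Fisher and A.T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes", Proc. Cambridge Philos. Soc. 54 (1958), pp. 417–425.

[9] S. Friedland, "On inverse multiplicative eigenvalue problems for matrices", Linear Algebra Appl. 12 (1975), pp. 127–137.

[10] D.J. Hartfiel and R. Loewy, "On matrices having equal corresponding principal minors", Linear Algebra Appl. 58 (1984), pp. 147–167.

[11] J. Leventides and N. Karcanias, "Global asymptotic linearisation of the pole placement map: a closed-form solution for the constant output feedback problem", Automatica 31 (1995), pp. 1303–1309.

[12] A.S. Morse, B.D.O. Anderson and W.A. Wolovich, "Deadbeat control using periodic feedback", Proc. IEEE Conference on Decision and Control (1984), p. 1726.

[13] L. Peng and W. Yin, "Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares", arXiv:2405.16020 (2024).

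[14] S. Roy, J. Minteer and A. Saberi, "Some new results on stabilization by scaling", Proc. American Control Conference (2006).

[15] X.A. Wang, "Grassmannian, central projection, and output feedback pole assignment of linear systems", IEEE Trans. Automat. Control 41 (1996), pp. 786–794.
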